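# On the Limits of Uncertainty Suppression in Generalized Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*— Jiang, Sarkar and Mukherjee proposed adapting the interaction matrix of generalized gossip to shield a network from one agent with highly uncertain subgradients. This paper determines how much such adaptation can achieve for scalar decisions, a constant control parameter θ, and independent Gaussian gradient errors at one agent. The lower bounds cover every doubly stochastic matrix chosen from the past history; the upper bounds use a fully connected network. For costs with curvature in $[\mu,1]$, the least long-run mean-square error of the other agents is found up to factors depending only on $\mu$ and an additive term of order $\theta^2$. Two sharp results hold for unit-curvature quadratic costs when the other agents share a minimizer that the uncertain agent does not. As $\theta\to0$, the best feedback rule removes exactly half of the error of uniform averaging. For every θ and sufficiently large noise, no open-loop schedule on $N$ agents improves on the best fixed weak link by more than a factor $1+1/(5N)$.**

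## 1. Introduction

Consensus-based subgradient methods let a network minimize a sum of private costs, but they also carry each agent's errors to all the others. Jiang, Sarkar and Mukherjee [1] built such a method on the generalized gossip protocol of [2]. It has two controls, a parameter θ and a doubly stochastic interaction matrix Π. They proposed adapting Π online to suppress large uncertainty at one agent [1, Remark 4.2]. Their evidence was a ten-zone building simulation in which the uncertain zone is almost disconnected. However, that agent's cost is part of the objective, so cutting it off also moves the point to which the others converge. The question studied here is how well any adaptation can resolve this conflict.

For fixed matrices and small steps, the steady-state error is well understood [3], [4], [5]. Doubly stochastic weights match the centralized error to first order, and other weights can do better when all agents share a minimizer [3]. Convergence under state-dependent communication was studied in [6]. The closest result is due to Morral, Bianchi and Fort [7]. They showed that state-dependent doubly stochastic matrices give the centralized asymptotic covariance, assuming diminishing steps and a uniform contraction of disagreement. That contraction excludes rules that come arbitrarily close to isolating an agent. Ballotta et al. [8] tuned the analogue of θ against misbehaving agents, whose costs are not part of their objective. None of these works bounds the error over all adaptive matrices.

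The contributions below concern scalar decisions and one agent with Gaussian gradient errors.

1. For smooth strongly convex costs, a lower bound is proved over all causal doubly stochastic rules, with no connectivity or contraction assumption. Three explicit schedules match it, up to curvature-dependent factors and a term of order $\theta^2$ (*Theorem 1*).
2. For unit-curvature quadratic costs and $\theta\to0$, a feedback rule halves the centralized error. No rule does better when the reliable agents are identical (*Theorem 2*).
3. For those costs, identical reliable agents and large noise, a fixed weak link like the one simulated in [1] is within a factor $1+1/(5N)$ of the best open-loop schedule (*Theorem 3*).

## 2. Background and Problem Setup

Consider $N\ge2$ agents that minimize $f(x)=\sum_{i=1}^Nf^i(x)$ over $x\in\mathbb R$. Agent $N$ is *uncertain*. The other $n=N-1$ agents are *reliable*.

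### A. Preliminary Background

*Assumption 1:* Each $f^i$ is differentiable, and all difference quotients of $(f^i)'$ lie in $[\mu,1]$, where $\mu>0$.

The costs are called *quadratic* if $f^i(x)=\frac12(x-a^i)^2$. Let $x^*$ minimize $f$, and let $c^i=-(f^i)'(x^*)$ be the pull of agent $i$ at the optimum. Then $\sum_ic^i=0$.

*Assumption 2:* The uncertain agent affects the optimum, that is, $c^N\ne0$.

After a reflection, $c^N>0$. Define

$$\Delta=c^N,\qquad \zeta=\max_{i<N}(-c^i),\qquad G=\max_i|c^i|.$$

Thus $\zeta\ge\Delta/n$ is the strongest pull opposing agent $N$.

*Assumption 3:* Reliable agents compute exact gradients. Agent $N$ computes $(f^N)'(x^N(k))-\xi(k)$, where the $\xi(k)$ are independent $\mathcal N(0,s^2)$ variables and $s>0$.

Write $y_\pm=\max\{\pm y,0\}$, and let $|\cdot|$ be the Euclidean norm. The time index $k$ is often dropped, and a superscript $+$ denotes time $k+1$. For a process $Y$, let

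$$\langle Y\rangle=\lim_K\frac1K\sum_{k<K}\mathbb E\,Y(k),\qquad \|Y\|=\langle Y^2\rangle^{1/2}.$$

The limit is taken along an arbitrary sequence of horizons, thinned so that the countably many averages in a proof exist. For processes with bounded moments, $\langle Y^+\rangle=\langle Y\rangle$ and $\|\cdot\|$ is a seminorm. No bound below depends on the sequence. Lower bounds therefore hold for the limit inferior, and upper bounds for the limit superior.

### B. Generalized Gossip Algorithm

Fix $\theta\in(0,1)$ and a deterministic $x(0)$, and put $\rho=1-\theta$. The update of [1] is

$$x(k+1)=\rho\,\Pi(k)x(k)+\theta\,(x(k)-\nabla(k)),$$

where $\nabla(k)$ collects the computed gradients.

*Definition 1:* A *rule* is a sequence of doubly stochastic matrices in which $\Pi(k)$ is a function of $\xi(0),\dots,\xi(k-1)$ and of a random seed independent of the noise. It may use full knowledge of the costs, $x^*$, θ and $s$. A rule is *open-loop* if it does not depend on the noise.

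*Definition 2:* With $z^i=x^i-x^*$, the *error* of a rule is

$$\mathcal E=\frac{N^2}{n}\Big\langle\sum_{i<N}(z^i)^2\Big\rangle .$$

Its infimum over all rules is denoted by $\mathcal E^*$.

The mean of $f(x^i)-f(x^*)$ over time and over the reliable agents lies between $\mu\mathcal E/(2N)$ and $\mathcal E/(2N)$. The error of agent $N$ is not counted, so a rule is free to sacrifice that agent.

In these coordinates the update is

$$z^+=\rho\,\Pi z+\theta\,(c+Dz+\xi e_N),\tag{1}$$

where $D(k)$ is diagonal with entries in $[0,1-\mu]$. Hence $|z^+|\le(1-\theta\mu)|z|+\theta|c|+\theta|\xi|$, and all moments stay bounded under every rule. Define

$$Z=\sum_{i=1}^Nz^i,\qquad S=\sum_{i<N}|z^i|,\qquad v=\frac{\theta^2s^2}{1-\rho^2}=\frac{\theta s^2}{2-\theta}.$$

By the Cauchy–Schwarz inequality, $\|S\|\le\frac nN\sqrt{\mathcal E}$. For quadratic costs $D=0$, so $Z^+=\rho Z+\theta\xi$ under every rule. In that case $\|Z\|^2=v$ and $\|Z_-\|^2=v/2$.

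## 3. Interaction Rules for Uncertainty Suppression

This section constructs the rules that match the lower bounds. They use a fully connected network.

A *pooling schedule* is given by sets of agents $P(k)$, all of size $N$ or all of size $n$. The matrix $\Pi(k)$ gives each agent of $P(k+1)$ the average of the states in $P(k)$. If one state is left over, it goes to the agent outside $P(k+1)$. These matrices are doubly stochastic. Three cases are used.

- *Uniform averaging:* $P(k)$ contains all agents. The matrix is denoted by $\Pi_0$ and its error by $\mathcal E_U$.
- *Isolation:* $P(k)=\{1,\dots,n\}$. The matrix is denoted by $\Pi_1$.
- *Relay:* Label the agents so that $c^1=-\zeta$. Put $\omega=\Delta/(\Delta+\zeta)$ and $\chi(k)=\lfloor(k+1)\omega\rfloor-\lfloor k\omega\rfloor$. The agent outside $P(k)$ is agent 1 if $\chi(k)=1$, and agent $N$ otherwise.

The relay stores noise in a single state. That state visits agent 1 just often enough to cancel its drift.

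*Proposition 1:* Let *Assumptions 1–3* hold. For an absolute constant $C$, each of these schedules satisfies

$$\mathcal E\le C\mu^{-4}(b+N^2\theta^2G^2).$$

Here $b=\Delta^2$ for isolation, $b=vN\Delta/\zeta$ for the relay, and, provided $N\theta\le1$, $b=v$ for uniform averaging.

*Proof:* Let $z_0$ solve eqn. 1 with $D=0$ and with the same schedule, noise and initial state. Then $d=z-z_0$ obeys $d^+=\rho\Pi d+\theta Dz$. Thus $|d^+|\le(1-\theta\mu)|d|+\theta(1-\mu)|z_0|$, which gives

$$\limsup_k\mathbb E|z|^2\le\mu^{-2}\limsup_k\mathbb E|z_0|^2.\tag{2}$$

Let $|\cdot|_P$ be the Euclidean norm over the current pool. Put $H(k)=|z(k)|$ if agent 1 is outside $P(k)$ or $P(k+1)$, and $H(k)=0$ otherwise. Then $V=|z|_P+H$ bounds the norm of $z(k)$ both over $P(k+1)$ and over the reliable agents. Therefore $|d^+|_P\le\rho|d|_P+\theta(1-\mu)V$, so $\||d|_P\|\le(1-\mu)\|V\|$. Since $V\le|z_0|_P+|d|_P+H$,

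$$\mathcal E\le2N\|V\|^2\le2N\mu^{-2}\big(\||z_0|_P\|+\|H\|\big)^2.\tag{3}$$

Let $Q=\sum_{i\in P}z_0^i$, and let $I$ be the indicator of $N\in P^+$. Then

$$Q^+=\rho Q+\theta\sum_{i\in P^+}c^i+\theta I\xi,\qquad |z_0^+|_P\le\frac{|Q|}{\sqrt n}+\theta G\sqrt N+\theta I|\xi|.\tag{4}$$

For isolation, $\|Q\|=\Delta$ and $I=H=0$. For uniform averaging, $\|Q\|^2=v$, $H=0$ and $\theta^2s^2\le2v/N$. Eqn. 3 settles both cases.

For the relay, $I=\chi^+$ and $\sum_{i\in P}c^i=(\Delta+\zeta)(\chi-\omega)$. Sums of $\chi-\omega$ over intervals have absolute value at most 1. Summation by parts then gives $\limsup_k|\mathbb EQ|\le2\theta G$. The variance of $Q$ is at most $v$ and has time average $\omega v$. By eqn. 4,

$$\||z_0|_P\|^2=O(\omega v+N\theta^2G^2).$$

The coordinate outside the pool equals $\sum_iz_0^i-Q$, so $\limsup_k\mathbb E|z_0|^2=O(v+N\theta^2G^2)$. The process $H$ vanishes outside a deterministic set of times of density at most $2\omega$. By eqn. 2,

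$$\|H\|^2=O\big(\mu^{-2}\omega(v+N\theta^2G^2)\big).$$

Eqn. 3 and $\omega\le\min\{1,\Delta/\zeta\}$ complete the proof. ■

For $q\in[0,1]$, the *weak link* is $\Pi_q=(1-q)\Pi_0+q\Pi_1$. With $q$ near 1, it models the near isolation simulated in [1]. It gives each reliable agent the value $(1-q)\bar x+q\bar x_r$, where $\bar x$ is the mean of all states and $\bar x_r$ is the mean of the reliable states.

The *valve* is a feedback rule built from weak links. At time $k$, it chooses $q$ to bring this value as close as possible to the average of $\bar x(0),\dots,\bar x(k)$. It needs no knowledge of the costs.

*Proposition 2:* For quadratic costs under *Assumptions 2, 3*, the valve satisfies $\sqrt{\mathcal E}\le\sqrt{v/2}+N\theta G$.

*Proof:* Let $y=N(\bar x_r-x^*)$, and let $u$ be the running average of $Z$. Writing $\operatorname{med}$ for the median, for $i<N$,

$$N(z^i)^+=\rho\operatorname{med}(y,u,Z)+N\theta c^i,\qquad y^+=\rho\operatorname{med}(y,u,Z)-\theta N\Delta/n.$$

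Let $y_0$ solve the second recursion with $u$ replaced by 0. The number $\operatorname{med}(y_0,0,Z)$ lies between 0 and $y_0$, and also between 0 and $Z$. So $y_0$ falls by at least $\theta N\Delta/n$ per step while it is positive, and afterwards it stays nonpositive. After a deterministic time, therefore, $|\operatorname{med}(y_0,0,Z)|\le Z_-$.

The median is 1-Lipschitz in each argument, so $|y^+-y_0^+|\le\rho|y-y_0|+|u|$. Since $Z$ is a stable autoregression with centered input, $u\to0$ in mean square. Hence $y-y_0\to0$ in mean square, and $\sqrt{\mathcal E}\le\|Z_-\|+N\theta G$. ■

## 4. Statistical Lower Bound Analysis

The obstruction to suppression is one-sided. Agent $N$ drifts upward, so it can store a positive fluctuation of $Z$ but cannot hold a negative one alone. The analysis starts by showing that negative fluctuations occur.

*Lemma 1:* Let *Assumptions 1–3* hold, and put $\varepsilon=\sqrt{\mathcal E}$ and $\nu=\sqrt v$. If $\varepsilon\le\mu^2\nu/20$, then $\langle Z_-\rangle\ge\mu\nu/3$ and $\|Z\|\le1.05\,\nu/\mu$.

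*Proof:* Let $g^i=(f^i)'(x^i)$ and $h(y)=(f^N)'(x^*+y)+\Delta$. Double stochasticity gives $Z^+=Z-\theta\sum_ig^i+\theta\xi$. Moreover,

$$\sum_ig^i-h(Z)=\sum_{i<N}(g^i+c^i)-\big(h(Z)-h(z^N)\big).$$

Each of the two terms is a combination of $z^1,\dots,z^n$ with coefficients in $[\mu,1]$. Their difference is therefore at most $S$ in absolute value.

Define $Y(0)=0$ and $Y^+=Y-\theta h(Y)+\theta\xi$. The map $y\mapsto y-\theta h(y)$ fixes 0 and has slopes in $[\rho,1-\theta\mu]$. Consequently,

$$\|Z-Y\|\le\varepsilon/\mu\le\mu\nu/20,\qquad\|Y\|^2\le v/\mu.\tag{5}$$

This proves the bound on $\|Z\|$. Next, $\langle h(Y)\rangle=0$ and $h(y)\ge\mu y_+-y_-$. Hence $\langle Y_-\rangle\ge\frac\mu2\langle|Y|\rangle$.

Raising $\xi(k-1-j)$ raises $Y(k)$ at a rate of at least $\theta\rho^j$. Let $sU$ be the component of the noise vector along the direction $(\rho^j)_{j<k}$, and condition on the orthogonal components. Then $U$ is standard normal, and $Y(k)$ increases in $U$ at a rate of at least $\nu_k=\theta s(\sum_{j<k}\rho^{2j})^{1/2}$. Pairing $U$ with $-U$ gives $\mathbb E|Y(k)|\ge\nu_k\sqrt{2/\pi}$. Since $\nu_k\to\nu$, it follows that $\langle Y_-\rangle\ge0.39\,\mu\nu$. Eqn. 5 completes the proof. ■

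The next two proofs use a consequence of Jensen's inequality: a doubly stochastic matrix cannot increase $\sum_i\varphi(z^i)$ when $\varphi$ is convex [9]. Comparing stationary drifts of a test function is an idea from Stein's method [10].

*Theorem 1:* Let *Assumptions 1–3* hold, and define

$$B=\min\Big\{\Delta^2,\ v,\ v\,\frac{N\Delta}{\zeta}\Big\}.$$

Then, for all $N\ge2$, $\theta\in(0,1)$ and $s>0$,

$$\Big(\frac{\mu^2}{144}\Big)^2B\ \le\ \mathcal E^*\ \le\ \frac C{\mu^4}\big(B+N^2\theta^2G^2\big),$$

where $C$ is an absolute constant.

*Proof:* The upper bound is *Proposition 1* if $N\theta\le1$. Otherwise $\Delta\le N\theta G$, and isolation suffices.

For the lower bound, fix a rule. It may be assumed that $\varepsilon\le\mu^2\nu/20$, since the claim is immediate otherwise. Put $r=\mu\nu/3$, and define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=\min\{1,y_-/r\}$. Then

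$$\varphi'\le0,\qquad y_--r/2\le|\varphi'(y)|\le\min\{|y|,\ y^2/(2r)\}.$$

Let $R(y)=\mathbb E\varphi(y+\theta\xi)-\varphi(y)$. Since $\varphi''$ is $(1/r)$-Lipschitz, $|R'|\le\theta^2s^2/(2r)\le\theta v/r$.

Consider $\Lambda=\sum_i\varphi(z^i)-\varphi(Z)$. Let $\hat z=z^+-\theta\xi e_N$ and $\hat Z=\sum_i\hat z^i$. Both are determined before $\xi(k)$ is drawn, and $|\hat Z-\hat z^N|\le S^+$. Since $\hat z+\theta g=\rho\Pi z+\theta z$ is a doubly stochastic image of $z$,

$$\sum_i\varphi(\hat z^i+\theta g^i)\le\sum_i\varphi(z^i).$$

The conditional mean of $\Lambda^+-\Lambda$ is therefore at most the sum of the following four terms:

$$\begin{aligned}
R(\hat z^N)-R(\hat Z)&\le\theta vS^+/r,\\
\sum_{i<N}\big[\varphi(\hat z^i)-\varphi(\hat z^i+\theta g^i)\big]&\le\theta\sum_{i<N}\Big[\frac{\zeta(\hat z^i)^2}{2r}+|z^i||\hat z^i|\Big],\\
\varphi(\hat z^N)-\varphi(\hat z^N+\theta g^N)-\varphi(\hat Z)+\varphi(\hat Z+\theta g^N)&\le\theta(\Delta+|Z|+S)S^+,\\
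\varphi(Z)-\varphi(\hat Z+\theta g^N)&\le-\theta\Delta(Z_--r/2)+\theta S|Z|.
\end{aligned}$$

The second line uses convexity and $g^i\le\zeta+|z^i|$. The third uses $0\le\varphi''\le1$ and $|g^N|\le\Delta+|z^N|$. The fourth uses convexity, $\hat Z+\theta g^N=Z-\theta\sum_{i<N}g^i$ and $\sum_{i<N}g^i\ge\Delta-S$.

Now take averages. Use $\langle\Lambda^+-\Lambda\rangle=0$, $\langle Z_-\rangle\ge r$, $\|S\|\le\varepsilon$ and $\langle\sum_{i<N}(z^i)^2\rangle\le\varepsilon^2/N$ to obtain

$$\frac{\Delta r}2\le\Delta\varepsilon+\Big(\frac vr+2\|Z\|+2\varepsilon\Big)\varepsilon+\frac{\zeta\varepsilon^2}{2rN}.$$

Here $\varepsilon\le r/4$, and the bracket is at most $6\nu/\mu$ by *Lemma 1*. So one of the last two terms is at least $\Delta r/8$. This gives either $\varepsilon\ge\mu^2\Delta/144$ or $\varepsilon^2\ge\mu^2vN\Delta/(36\zeta)$. ■

*Theorem 1* locates a threshold at $\zeta\approx N\Delta$. If $\zeta\le N\Delta$ and $N^2\theta^2G^2\le B$, no rule improves on the better of uniform averaging and isolation by more than a factor depending on $\mu$.

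Above the threshold the gain is unbounded. For quadratic costs, isolation has error at least $\Delta^2$, and $\mathcal E_U=\rho^2v+O(\theta^2)$. As $\theta\to0$, the relay beats both by a factor of order $\zeta/(N\Delta)$, and this order is optimal. The next theorem gives the sharp gain well below the threshold.

*Theorem 2:* Fix $s$ and quadratic costs, and let *Assumptions 2, 3* hold. Then

$$\frac12\bigg(\frac N{n+\sqrt{n\zeta/\Delta}}\bigg)^2\le\liminf_{\theta\to0}\frac{\mathcal E^*}{\mathcal E_U}\le\limsup_{\theta\to0}\frac{\mathcal E^*}{\mathcal E_U}\le\frac12 .$$

If $a^1=\dots=a^n$, the limit is exactly $1/2$ for every $N\ge2$. In general, the left side is at least $\frac12\big(1+\sqrt{\zeta/(N\Delta)}\big)^{-2}$.

*Proof:* Since $\mathcal E_U/v\to1$, the upper bound follows from *Proposition 2*.

For the lower bound, take $\varphi(y)=y_-^3/3$ and $\hat z=\rho\Pi z+\theta c$. Convexity and $\varphi(\rho y)\le\varphi(y)$ give

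$$\sum_i\varphi(\hat z^i)-\sum_i\varphi(z^i)\le\theta\sum_ic^i\varphi'(\hat z^i)\le-\theta\Delta(\hat z^N_-)^2+\theta\zeta\sum_{i<N}(\hat z^i)^2.$$

Taylor's formula and $\mathbb E|\xi|^3\le3s^3$ give

$$\mathbb E\varphi(y+\theta\xi)\le\varphi(y)+\theta^2s^2y_-+\theta^3s^3.$$

The average increment of $\sum_i\varphi(z^i)$ is zero. Hence $X=\|\hat z^N_-\|$ satisfies

$$\Delta X^2\le\zeta n\mathcal E/N^2+\theta s^2X+\theta^2s^3.$$

It follows that $X\le\sqrt{n\zeta\mathcal E/\Delta}\,/N+O(\theta)$, uniformly over rules. Finally, $Z_-\le z^N_-+S$, so

$$\sqrt{v/2}=\|Z_-\|\le X+\theta s+\|S\|\le\frac{n+\sqrt{n\zeta/\Delta}}N\sqrt{\mathcal E}+O(\theta).$$

Since $\sqrt v$ has order $\sqrt\theta$, the lower bound follows. Identical reliable agents have $\zeta=\Delta/n$, and the two bounds then coincide. ■

Open-loop rules are considered next, at any fixed θ. Let the costs be quadratic with $a^1=\dots=a^n$, and put $\delta=a^N-a^1>0$. The proof of *Theorem 3* shows that the fixed weak link $\Pi_q$ has error

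$$J(q)=\frac{\delta^2\theta^2}{(1-\rho q)^2}+\theta^2s^2\sum_{\tau\ge1}\rho^{2\tau}(1-q^\tau)^2.$$

Suppose $\rho s^2\ge\delta^2$. Then $J'(0)\le0<J'(1)$, so $J$ attains its minimum over $[0,1]$ at a stationary point $q<1$. With $t=\rho q$, stationarity reads

$$\frac{\delta^2\rho}{(1-t)^3}=s^2T,\qquad T=\sum_{l\ge1}\rho^{2l}(1-q^l)\,l\,q^{l-1}=\frac{\rho^2}{(1-\rho t)^2}-\frac{\rho t}{(1-t^2)^2}.\tag{6}$$

*Lemma 2:* For this $q$, define

$$\eta=\frac\theta{1-t},\qquad\psi_\tau=\frac{(1-\rho)\rho^\tau}{1-\rho t}-\frac{t^\tau}{1+t}.$$

Then $\dfrac{\theta^2s^2}{\eta^2}\sum_{\tau\ge1}\psi_\tau^2\le\dfrac{\delta^2}5$.

*Proof:* By eqn. 6, the claim is that $\sum_{\tau\ge1}\psi_\tau^2\le T(1-t)/(5\rho)$. Summing geometric series and factoring gives

$$\sum_{\tau\ge1}\psi_\tau^2=\frac{(\rho-t)^2(1-\rho+2\rho t^2)}{(1+\rho)(1-\rho t)^2(1+t)^3(1-t)},\qquad\frac{T(1-t)}\rho=\frac{(\rho-t)(1-\rho t^3)}{(1-\rho t)^2(1+t)^2(1-t)}.$$

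Since $\rho-t\le\rho(1-t)$ and $1-\rho t^3\ge1-t^3$, the ratio of the first expression to the second is at most

$$\frac{\rho(1-\rho)+2\rho^2t^2}{(1+\rho)(1+t)(1+t+t^2)}\le\frac{1/5+t^2}{(1+t)(1+t+t^2)}\le\frac15 .$$

The first inequality uses $5\rho(1-\rho)\le1+\rho$ and $2\rho^2\le1+\rho$. The second uses $(1+t)(1+t+t^2)-(1+5t^2)=t(1-t)(2-t)\ge0$. ■

Constant inputs are known to be optimal among periodic ones for certain bottleneck systems [11]. The following statement is of that kind, for arbitrary sequences of matrices that need not commute or be symmetric.

*Theorem 3:* Let the costs be quadratic with $a^1=\dots=a^n$, let *Assumptions 2, 3* hold, and suppose $\rho s^2\ge\delta^2$. Then every open-loop rule satisfies

$$\mathcal E\ \ge\ \frac{\min_{0\le q\le1}J(q)}{1+1/(5N)}.$$

*Proof:* The error is expanded around the optimal weak link. Its linear part is then rewritten as a bilinear term, which *Lemma 2* controls.

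*Step 1: expansion.* Let $\mathbf 1$ be the all-ones column and $w=e_N-\mathbf 1/N$, so that $c=\delta w$. In this proof, $(y,y')=\frac Nny^Ty'$ and $|\cdot|$ is the associated norm. Then $|w|=1$. For a zero-sum vector $y$, put $y_\perp=y-(w,y)w$. This vector has zero sum and zero last coordinate, so

$$\frac{N^2}n\sum_{i<N}(y^i)^2=(w,y)^2+N|y_\perp|^2.\tag{7}$$

Extend $\Pi(k)$ by the identity for $k<0$. Let $\Phi_\tau(k)=\Pi(k+\tau-1)\cdots\Pi(k)$, with $\Phi_0$ the identity, and define

$$p_\tau(k)=(w,\Phi_\tau(k)w),\qquad m(k)=\theta\sum_{\tau\ge0}\rho^\tau\Phi_\tau(k-\tau)w.$$

These quantities are uniformly bounded, so averages commute with the series below.

Condition on the schedule. The mean of $z(k)$ is $\delta m(k)+O(\rho^k)$, and the coefficient of $\xi(k-\tau-1)$ is $\theta\rho^\tau\Phi_\tau(k-\tau)e_N$. On the reliable coordinates, $\Phi_\tau e_N$ agrees with $\Phi_\tau w-w$. Eqn. 7 and shift invariance give

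$$\mathcal E\ge\delta^2\big\langle(w,m)^2+N|m_\perp|^2\big\rangle+\langle F^2\rangle,\qquad F^2=\theta^2s^2\sum_{\tau\ge1}\rho^{2\tau}(1-p_\tau)^2,$$

with $F\ge0$. For a fixed weak link, $\Phi_\tau w=q^\tau w$. Equality then holds and gives $J(q)$.

Take $q$ as in eqn. 6. Put $u=(w,m)-\eta$, $b_\tau=p_\tau-q^\tau$ and $A=\theta s(\sum_\tau\rho^{2\tau}b_\tau^2)^{1/2}$. Expanding the squares gives

$$\mathcal E\ge J(q)+\big\langle\delta^2u^2+A^2+N\delta^2|m_\perp|^2\big\rangle+2L,\tag{8}$$

where

$$L=\delta^2\eta\langle u\rangle-\theta^2s^2\sum_{\tau\ge1}\rho^{2\tau}(1-q^\tau)\langle b_\tau\rangle.$$

*Step 2: the linear part.* Let $\gamma_\tau=\langle(w,\Phi_\tau m)\rangle$. The recursion $m(k)=\theta w+\rho\Pi(k-1)m(k-1)$ gives $\gamma_\tau=\theta\langle p_\tau\rangle+\rho\gamma_{\tau+1}$. Define

$$X_\tau=\big\langle(\Phi_\tau^Tw-q^\tau w,\ m-\eta w)\big\rangle=\gamma_\tau-\eta\langle p_\tau\rangle-q^\tau\langle u\rangle.$$

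Since $\eta-\theta=\rho q\eta$, it follows that

$$\rho\eta\,\langle b_{\tau+1}-qb_\tau\rangle=X_\tau-\rho X_{\tau+1}+q^\tau(1-t)\langle u\rangle.\tag{9}$$

Introduce the weights

$$\lambda_\tau=\sum_{l>\tau}\rho^{2l}(1-q^l)q^{l-1-\tau}=\frac{\rho^{2\tau+2}}{1-\rho t}-\frac{(\rho t)^{\tau+1}}{1-t^2}.$$

They satisfy

$$\lambda_{\tau-1}-q\lambda_\tau=\rho^{2\tau}(1-q^\tau),\qquad\lambda_{\tau-1}-\lambda_\tau/\rho=\rho^\tau\psi_\tau,\qquad\sum_{\tau\ge0}\lambda_\tau q^\tau=T.$$

Multiply eqn. 9 by $\lambda_\tau$ and sum over $\tau\ge0$, using $b_0=X_0=0$:

$$\eta\sum_{\tau\ge1}\rho^{2\tau}(1-q^\tau)\langle b_\tau\rangle=-\sum_{\tau\ge1}\rho^\tau\psi_\tau X_\tau+\frac{T(1-t)}\rho\langle u\rangle.$$

On substitution into $L$, the terms in $\langle u\rangle$ cancel by eqn. 6. With $r_\tau=(\Phi_\tau^Tw)_\perp$, what remains is

$$L=\frac{\theta^2s^2}\eta\sum_{\tau\ge1}\rho^\tau\psi_\tau X_\tau,\qquad X_\tau=\big\langle b_\tau u+(r_\tau,m_\perp)\big\rangle.$$

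*Step 3: estimate.* The first $n$ entries in the last row of $\Phi_\tau$ are nonnegative and sum to $\frac nN(1-p_\tau)$. Subtracting their mean gives the reliable coordinates of $r_\tau$. Hence $|r_\tau|\le1-p_\tau$. By the Cauchy–Schwarz inequality and *Lemma 2*,

$$|L|\le\frac\delta{\sqrt5}\big\langle A|u|+F|m_\perp|\big\rangle.$$

At every time,

$$\delta^2u^2+A^2-\frac{2\delta}{\sqrt5}A|u|\ge0,\qquad N\delta^2|m_\perp|^2-\frac{2\delta}{\sqrt5}F|m_\perp|\ge-\frac{F^2}{5N}.$$

Eqn. 8 and $\langle F^2\rangle\le\mathcal E$ now give $\mathcal E\ge J(q)-\mathcal E/(5N)$. ■

**Remark 4.1** *With identical reliable agents, the gain in Theorem 2 requires feedback. For any $q$ and $\eta=\theta/(1-\rho q)$, the inequality $(1-q^\tau)^2\ge1-2q^\tau$ gives*

$$J(q)\ge v+\delta^2\eta^2-2\theta s^2\eta\ge v-\theta^2s^4/\delta^2.$$

*As $\theta\to0$, open-loop rules therefore gain at most a factor $1+1/(5N)$ over uniform averaging. The valve gains a factor 2.*

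**Remark 4.2** *The column sums of Π are essential. Suppose that only the rows must sum to one, and let the costs be quadratic. Let agent $N$ keep its own state, and give each reliable agent the point between $\bar x_r$ and $x^N$ that is closest to $x^*$. The argument of Proposition 2 gives $|(z^i)^+|\le z^N_-+\theta G$ for $i<N$ after a deterministic time. The law of $z^N$ tends to $\mathcal N(\Delta,v)$, so $\|z^N_-\|^2\le v\,e^{-\Delta^2/(2v)}$. Hence $\mathcal E=O(\theta^2)$ as $\theta\to0$. This rule uses $x^*$, but doubly stochastic rules with the same knowledge have error of order at least θ.*

## 5. Numerical Example

The values in this section are evaluations of the formulas above. Take ten zones and $\theta=0.1$, as in the uncertainty experiment of [1]. The costs of that experiment are replaced by quadratic ones, with nine identical zones, $\delta=1$ and $s^2=19$.

Uniform averaging has error $J(0)=0.82$, and isolation has error $J(1)=1$. The best weak link has $q\approx0.87$ and error about $0.417$. By *Theorem 3*, no open-loop schedule goes below $0.408$. Redesigning the topology or switching it on a timetable can thus gain at most 2%.

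Now take the same data with $\theta=0.001$. Uniform averaging has error about $0.0095$. By *Theorem 3* and Remark 4.1, every open-loop rule has error at least $0.0089$. By *Proposition 2*, the valve has error at most $0.0061$.

## 6. Conclusions and Future Works

This paper quantified the interaction matrix adaptation proposed in [1], for scalar smooth strongly convex costs and one agent with Gaussian errors. The least achievable error is $\min\{\Delta^2,v,vN\Delta/\zeta\}$, up to curvature-dependent factors and an additive $N^2\theta^2G^2$. For quadratic costs with identical reliable agents, feedback gains exactly a factor 2 as $\theta\to0$. Under large noise, a fixed weak link is nearly optimal among open-loop rules.

Questions left open include the sharp feedback constant at fixed θ or with unequal curvatures, vector decisions, several uncertain agents, and matching rules on sparse graphs.

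## References

[1] Z. Jiang, S. Sarkar, and K. Mukherjee, "On distributed optimization using generalized gossip," in *Proceedings of the IEEE Conference on Decision and Control*, 2015.

[2] S. Sarkar, K. Mukherjee, and A. Ray, "Distributed decision propagation in mobile-agent proximity networks," *International Journal of Control*, vol. 86, no. 6, pp. 1118–1130, 2013.

[3] X. Zhao and A. H. Sayed, "Performance limits for distributed estimation over LMS adaptive networks," arXiv:1206.3728, 2012.

[4] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks, Part II: Performance analysis," arXiv:1312.7580, 2013.

[5] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[6] I. Lobel, A. Ozdaglar, and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," arXiv:1004.0969, 2010.

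[7] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956, 2014.

[8] L. Ballotta, G. Como, J. S. Shamma, and L. Schenato, "Can competition outperform collaboration? The role of misbehaving agents," arXiv:2207.01346, 2022.

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*. Cambridge University Press, 1934.

[10] A. Braverman, J. G. Dai, and J. Feng, "Stein's method for steady-state diffusion approximations: An introduction through the Erlang-A and Erlang-C models," *Stochastic Systems*, vol. 6, 2016.

[11] M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag, "No switching policy is optimal for a positive linear system with a bottleneck entrance," *IEEE Control Systems Letters*, vol. 3, 2019.
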